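# A Sharp Training Threshold for Holding the Value of a Regular Markov Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners in competitive domains are often compared by training them separately and then staging a match. We determine how much training such a match requires. The setting is a finite discounted zero-sum Markov game with known finite sets of possible outcomes and unique minimax strategies at every state. The learner draws $n$ private samples of each state and joint action. It then plays $\mu n$ moves against an opponent who knows both the game and the learner's program. As $n$ grows, the result is decided by an explicit ratio $\Lambda$ of Fisher informations. In the worst case over a compact region of such games, the least expected total loss is exponentially small in $n$ if $\mu\Lambda<1$ throughout the region, and of constant order if $\mu\Lambda>1$ somewhere. Unless $\Lambda$ vanishes, every learner that freezes a stationary policy, such as a trained minimax-Q or minimax-SARSA table, loses at least order $\sqrt n$. Finally, in every general-sum game with finite outcome sets, privately trained learners can reproduce a Nash equilibrium for any prescribed $o(n)$ moves, with error exponentially small in the number of moves.

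## 1 Introduction

A single reinforcement learner can act optimally while its value estimates are still wrong, since it only has to rank its actions. A competitive learner has no such margin. Its optimal policy is mixed, the probabilities depend on unknown parameters, and the opponent can exploit any error in them.

Minimax-Q [Littman, 1994] finds these probabilities in the limit. Banerjee, Sen and Peng [2001] asked how to make it faster, and proposed minimax-SARSA and minimax-Q($\lambda$). They measured speed by test matches between separately trained policies, and cautioned that the score of a match may say little about the accuracy of the Q-values. This leaves a basic question. How little training suffices, with any learning rule, to hold the value of the game throughout a test match against every opponent?

Earlier work answers neighboring questions. Exhibiting an $\varepsilon$-equilibrium takes order $\varepsilon^{-2}$ samples, in the worst case [Zhang *et al.*, 2020] and even in fixed $2\times2$ games [Maiti *et al.*, 2023]. For matrix games, Jiang and Zhang [2026] obtain an estimate with bias $\varepsilon$ from $\tilde O(1/\varepsilon)$ samples. This protects a single move, but during a match the opponent gradually learns the estimate. Without prior training, polylogarithmic regret is attainable in matrix games [Zhang, 2026].

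Bernoulli factories turn tosses of an unknown coin into exact tosses of another [Keane and O'Brien, 1994]. The fast factories of Nacu and Peres [2005] give linearly many outputs at an unspecified rate, and Mendo [2019] bounds the cost of a factory from below by an information inequality. That an informed player's moves disclose its information is the theme of Aumann and Maschler [1995].

In this paper we find the exact threshold for zero-sum games with unique minimax strategies and private training samples. A learner can hold the value, up to an exponentially small total loss, until the Fisher information that its moves carry about the game reaches that of its training sample in some direction. Beyond that point no learner has vanishing worst-case loss. We know of no earlier result of this kind, even for a repeated matrix game. We then treat general-sum games, without any uniqueness assumption, over sublinear horizons. The results are asymptotic and concern samples, not computation.

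## 2 Multiagent learning and test matches

**Definition 1** *A zero-sum Markov game has finite sets of states $S$, learner's actions $A$ and opponent's actions $O$, a start distribution $\rho$, and a discount factor $\gamma\in(0,1)$. Each entry $x=(s,a,o)$ has a known finite set $\Omega_x$ of outcomes, an outcome being a reward and a next state. The outcome probabilities are positive and unknown.*

Write $r(x)$ for the mean reward and $T(s'|x)$ for the transition probabilities. The minimax-Q values are the unique solution [Shapley, 1953] of
$$Q(x)=r(x)+\gamma\sum_{s'}T(s'|x)V(s'),\qquad V(s)=\operatorname{val}Q(s),\tag{1}$$
where $\operatorname{val}Q(s)$ is the value of the matrix game $Q(s,\cdot,\cdot)$.

We identify a game with the vector $z\in\mathbb R^d$, $d\ge1$, of log-odds of its outcomes against one reference outcome per entry. The *training sample* consists of $n$ independent outcomes of every entry. Its vector $k\in\mathbb Z^d$ of counts of non-reference outcomes has the law
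$$P_z(k)=b(k)\,e^{z\cdot k-n\psi(z)},\qquad \psi(z)=\sum_x\log\Big(1+\sum_j e^{z_{x,j}}\Big),$$
where $b(k)$ is a product of multinomial coefficients. One round of sampling has Fisher information $I=\nabla^2\psi(z)\succ0$. Any self-play run that tries each entry at most $n$ times can be simulated from this sample.

**Definition 2** *A match consists of $M$ moves. After each move, with probability $1-\gamma$, the current game ends and a new one starts from $\rho$. States, actions, rewards and restarts are public. The opponent knows $z$ and the learner's program, but not its training sample or its coin tosses. The learner's loss is*
$$E\sum_{t=1}^M\big[V(s_t)-Q(s_t,a_t,o_t)\big].$$
*A learner is frozen if it chooses a stationary policy from its sample, possibly at random, and follows it throughout the match.*

The sum telescopes in expectation by (1). So the loss is the expected shortfall of the total score below the values of the games played, an unfinished game being credited with its value. An optimal opponent makes the loss nonnegative.

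**Definition 3** *A game is regular if each matrix $Q(s)$ has a unique pair $(\pi(s),\sigma(s))$ of optimal strategies. Their supports are denoted $A_s$ and $O_s$.*

If every $\Omega_x$ contains all pairs of a next state and one of at least two fixed rewards, almost every game is regular. Indeed, matrices with several solutions form a null set [Bohnenblust *et al.*, 1950], and for fixed $T$, equation (1) makes $r$ a Lipschitz function of $Q$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend neither on $n$ nor on the opponent, and estimates are meant for large $n$.

**Lemma 1** *In a neighborhood of a regular game, all games are regular, the supports are constant, and $Q,\pi,\sigma$ are analytic in $z$. Moreover, for all mixed strategies $p$ and $\tau$,*
$$V(s)-\min_{o\in O_s}p^TQ(s)e_o\ge c\,|p-\pi(s)|,\qquad \max_a e_a^TQ(s)\tau-V(s)\ge c\,|\tau-\sigma(s)|.\tag{2}$$

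**Proof:** Every matrix game has an optimal pair against which each unused action is strictly worse than the value [Bohnenblust *et al.*, 1950]. Here that pair must be $(\pi,\sigma)$.

Let $Q'$ be $Q(s)$ restricted to $A_s\times O_s$. Suppose $Q'y=w\mathbf 1$ and $\mathbf 1^Ty=0$. Multiplying by $\pi^T$ gives $w=0$. Then $\sigma+ty$ is optimal for small $t$, so $y=0$. The same holds with the players exchanged. Hence
$$B_s=\begin{pmatrix}Q'&-\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}$$
is square and nonsingular. For nearby matrices, solving the linear systems of $B_s$ and its transpose gives an optimal pair with the same supports and strict inequalities, analytic in the matrix. The value has gradient $\pi\sigma^T$. So the Jacobian of (1) in $Q$ is the identity minus $\gamma$ times a stochastic matrix, and the implicit function theorem gives analyticity in $z$.

Let $g$ be the left side of the first inequality in (2). Since $0\le V-p^TQ\sigma\le g$, the mass of $p$ outside $A_s$ is $O(g)$. The numbers $p^TQe_o-V$ for $o\in O_s$ are at least $-g$ and have nonpositive $\sigma$-average, so they are $O(g)$. Inverting $B_s$ gives $p-\pi=O(g)$, uniformly in the neighborhood. The second inequality is symmetric, and the two together imply regularity. [QED]

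One equilibrium move at $s$ carries the Fisher information
$$J_s=\sum_{a\in A_s}\frac{\nabla_z\pi(a|s)\,\nabla_z\pi(a|s)^T}{\pi(a|s)}.\tag{3}$$
Let $\nu=(1-\gamma)\rho+\gamma\,\nu T^{\pi,\sigma}$ be the long-run distribution of states in a match between optimal players. Define
$$J=\sum_s\nu(s)J_s,\qquad \Lambda(z)=\max_{h\ne0}\frac{h^TJh}{h^TIh}.\tag{4}$$
By Lemma 1, $\Lambda$ is continuous on regular games.

We also need to compare visit counts with $\nu$. Let $N_t$ count occurrences in the first $t$ moves of a match in game $z$. Then
$$N_t(s')=(1-\gamma)t\rho(s')+\gamma\sum_xN_t(x)T(s'|x)+m_t(s')+O(1),$$
where $m_t$ is a martingale with bounded increments. Take $\pi,\sigma,\nu$ at a nearby game $z_0$, subtract $t$ times the equation for $\nu$, and solve. This gives
$$|N_t(s')-t\nu(s')|\le C\Big(1+|m_t|+t|z-z_0|+\sum_{s,a,o}\big|N_t(s,a,o)-N_t(s)\pi(a|s)\sigma(o|s)\big|\Big).\tag{5}$$

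## 3 Expediting minimax learning

We develop two rules that keep adjusting the policy during the match. The first responds to the opponent's actions, and the second to the learner's own.

### 3.1 Gradient correction

Let $\hat Q$ be the minimax-Q values of the empirical game, and $\hat\pi$ a minimax policy for them. At each state the learner keeps a mixed strategy $p$, initially $\hat\pi(s)$. After playing $p$ and seeing $o$, it replaces $p$ by the Euclidean projection of $p+g/n$ onto the simplex, where
$$g=\hat Q(s)e_o-(p-\hat\pi(s)).$$
This is online gradient ascent [Zinkevich, 2003] with a pull towards $\hat\pi$.

**Lemma 2** *On a compact set of regular games, this learner loses at most $C(1+M/n)$, from any state and against any opponent, even one who sees the sample.*

**Proof:** The contraction property of (1) gives $E|\hat Q-Q|^2\le C/n$. The strategy $\hat\pi(s)$ is $2\|\hat Q-Q\|_\infty$-optimal in $Q(s)$, so (2) gives $E|\hat\pi-\pi|^2\le C/n$.

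Fix a state and put $\Delta=(Q-\hat Q)e_o+\pi-\hat\pi$. The loss of a visit is
$$V-p^TQe_o\le(\pi-p)^TQe_o=(\pi-p)\cdot(g+\Delta)-|\pi-p|^2\le(\pi-p)\cdot g+\tfrac14|\Delta|^2.$$
If $p'$ is the updated strategy, then
$$(\pi-p)\cdot g\le\tfrac n2\big(|p-\pi|^2-|p'-\pi|^2\big)+\tfrac1{2n}|g|^2.$$
Sum over visits and states, and take expectations. [QED]

### 3.2 On-policy unlearning

Let $f_z(a|s)$ be any stationary policy that is analytic in $z$ near $z_0$ and has constant supports. Define $J_s$ by (3) with $f$ in place of $\pi$. In this subsection $I$ and $J_s$ are evaluated at $z_0$, and $\mu>0$ and $\eta\in(0,1)$ are fixed.

An *environment* presents states $s_1,s_2,\dots$ and receives an action for each. It may depend on $z$ and on the earlier answers, but it sees neither $k$ nor the learner's coins. It is *within budget* if it always presents at most $\mu n$ states and always keeps
$$\sum_i J_{s_i}\preceq(1-\eta)\,nI.\tag{6}$$
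We want a rule that uses only $k$, and whose answers look like fresh draws from $f_z$.

For Gaussian shift experiments, the ordering of information matrices decides when one experiment can be simulated from another [Hansen and Torgersen, 1974]. This suggests (6). A Gaussian approximation is not accurate enough here, because the simulation error gets multiplied by the length of the match. We instead perturb the parameter in imaginary directions, a device that Stefanski [1989] used for unbiased estimation.

Translate coordinates so that $z_0=0$, absorbing $e^{z_0\cdot k}$ into $b(k)$. A *word* $w$ is a list of at most $\mu n$ pairs $(s_i,a_i)$ with $f_0(a_i|s_i)>0$. Put
$$F_z(w)=\prod_if_z(a_i|s_i),\qquad \Phi_w(z)=\psi(z)+\tfrac1n\log F_z(w).$$
The functions $\Phi_w$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $0$. On a smaller one, their derivatives of each order are bounded uniformly in $w$ and $n$. Let $\Gamma\ge1$ bound the norms of their Hessians there.

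Let $4\alpha$ be the least eigenvalue of $\eta I$. Choose $\ell\in(0,1)$ so small that $\nabla^2\Phi_w(0)\succeq2\alpha$ implies $\operatorname{Re}\nabla^2\Phi_w(y+iu)\succeq\alpha$ for all real $y,u$ of norm at most $\ell$. Set
$$\omega=\alpha\ell^2/16,\qquad \beta=\alpha\ell/6,\qquad \delta=\beta/(6\Gamma).$$
Call $k$ *typical* if $|k/n-\nabla\psi(0)|\le\beta$. Call $w$ *good* if
$$|\nabla\Phi_w(0)-\nabla\psi(0)|\le2\delta,\qquad\nabla^2\Phi_w(0)\succeq2\alpha.\tag{7}$$
The empty word is good.

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|u|\le\ell/2$ and $0$ for $|u|\ge\ell$. With $G(y)=\Phi_w(y)-y\cdot k/n$, define
$$R_y(w,k)=(2\pi)^{-d}\int\chi(u)\,e^{nG(y+iu)}\,du\qquad(y\in\mathbb R^d,\ |y|\le\ell).$$
This number is real by conjugate symmetry. After the word $w$, the learner answers the state $s$ by the supported action $a$ with probability
$$\frac{R_0(w(s,a),k)}{R_0(w,k)}.\tag{8}$$
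These ratios sum to one, since $\sum_af_z(a|s)=1$ for complex $z$ too. The learner uses (8) as long as $k$ is typical and all the extensions $w(s,a)$ are good. Once this fails, it answers arbitrarily. The next lemma shows that the ratios are positive and have the right effect on average.

**Lemma 3** *Uniformly over good $w$:*

1. *for typical $k$, $R_0(w,k)>0$ and $R_0(\emptyset,k)=b(k)(1+O(e^{-cn}))$;*
2. *for real $z$ with $|z|\le\delta$,*
$$\sum_{k\text{ typical}}P_z(k)\frac{R_0(w,k)}{R_0(\emptyset,k)}=F_z(w)\,(1+O(e^{-cn})).$$

**Proof:** Taylor's formula in $u$ gives
$$\operatorname{Re}G(y+iu)\le G(y)-\alpha|u|^2/2.\tag{9}$$
In particular $|R_y|\le e^{nG(y)}$. By holomorphy, a derivative of $e^{nG(y+iu)}$ in $y$ is $-i$ times the corresponding derivative in $u$. Integration by parts moves it onto $\chi$, whose gradient vanishes for $|u|<\ell/2$. So $|\nabla_yR_y|\le Ce^{nG(y)-2\omega n}$. As $G$ is convex on the real ball, integration along a segment gives, for every $k\in\mathbb Z^d$,
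$$|R_y-R_{y'}|\le Ce^{-2\omega n}\,e^{n\max\{G(y),G(y')\}}.\tag{10}$$

Let $k$ be typical, so that $|\nabla G(0)|\le2\beta$. By strong convexity, $G$ has a critical point $y^*$ with
$$|y^*|\le2\beta/\alpha<\ell,\qquad 0\le G(0)-G(y^*)\le2\beta^2/\alpha\le\omega.$$
In $R_{y^*}$ substitute $u=v/\sqrt n$. The exponent becomes
$$nG(y^*)-\tfrac12v^THv+O(|v|^3/\sqrt n),\qquad\alpha\preceq H=\nabla^2G(y^*)\preceq\Gamma.$$
Using (9) for domination, we obtain, uniformly in $w$ and $k$,
$$R_{y^*}=(1+o(1))\,(2\pi n)^{-d/2}(\det H)^{-1/2}e^{nG(y^*)}.$$
By (10), $R_0=R_{y^*}(1+O(e^{-cn}))$, which is positive.

For the empty word, Fourier inversion gives
$$b(k)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{nG(y^*+iu)}\,du.$$
Here $e^{\psi(y^*+iu)-\psi(y^*)}$ is the characteristic function of a lattice law that charges $0$ and every coordinate vector. Its modulus is therefore at most $e^{-c}$ on the part of the cube where $|u|\ge\ell/2$. Hence $b(k)=R_{y^*}(1+O(e^{-cn}))$, which proves part 1.

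For part 2, let $\varphi(u)=\chi(u)e^{n(\Phi_w(z+iu)-\Phi_w(z))}$. Its Fourier coefficients on the cube are $\hat\varphi(k)=R_ze^{-nG(z)}$. Since $\varphi$ is smooth and vanishes near the boundary,
$$\sum_{k\in\mathbb Z^d}\hat\varphi(k)=\varphi(0)=1.$$
We consider the following cases.

*Case 1: $k$ is not typical.* Then $|\nabla G(z)|\ge\beta-2\delta-\Gamma\delta\ge\beta/2$. A step of length $\beta/(2\Gamma)$ against the gradient reaches a point $y$ of the ball with $G(y)\le G(z)-\beta^2/(8\Gamma)$. By (9) and (10), $|\hat\varphi(k)|\le e^{-cn}$. Repeated integration by parts also gives
$$|\hat\varphi(k)|\le Cn^{2d+2}(1+|k|)^{-2d-2}.$$
The geometric mean of the two bounds shows that these $k$ contribute $O(e^{-cn})$ in total.

*Case 2: $k$ is typical.* Convexity gives $G(0)\le G(z)+2\beta\delta\le G(z)+\omega$. By (10),
$$R_0e^{-nG(z)}=\hat\varphi(k)+O(e^{-\omega n}).$$

There are $O(n^d)$ typical vectors, so the sum of $R_0e^{-nG(z)}$ over them is $1+O(e^{-cn})$. Finally,
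$$P_z(k)\,R_0(w,k)/b(k)=F_z(w)\,R_0(w,k)\,e^{-nG(z)}.$$
All terms are positive, so part 1 lets us replace $b(k)$ by $R_0(\emptyset,k)$. [QED]

**Theorem 1** *There is a neighborhood $U$ of $z_0$ with the following property. For every $z\in U$ and every environment within budget, the interaction with rule (8) is within $e^{-cn}$ in total variation of the ideal interaction, in which each answer is a fresh draw from $f_z(\cdot|s_t)$.*

**Proof:** Consider the gradient and Hessian at $y=0$ of $\log f_y(a_t|s_t)$. In the ideal interaction they are bounded, with conditional means $O(|z|)$ and $-J_{s_t}+O(|z|)$. By (6), $I-\frac1n\sum_{i\le t}J_{s_i}\succeq4\alpha$.

Take $U$ small. By Azuma's inequality, with probability at least $1-e^{-cn}$ every prefix of the word satisfies (7) with $\delta$ and $3\alpha$ in place of $2\delta$ and $2\alpha$. One more pair changes these derivatives of $\Phi_w$ by $O(1/n)$. So along such a word all the extensions are good.

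For typical $k$, the probabilities (8) along such a word multiply to $R_0(w,k)/R_0(\emptyset,k)$. The environment contributes the same factor in both interactions, and that factor does not involve $k$. By Lemma 3, the real probability of each such transcript is at least $1-e^{-cn}$ times its ideal probability. The bound follows. [QED]

The rule has a simple reading. The point $y^*$ locally maximizes $\log P_y(k)-\log F_y(w)$, and (8) is close to $f_{y^*}(a|s)$. The learner fits a model to its training data *minus its own past moves*, and plays the policy of that model. As in SARSA, the update is driven by the action actually taken.

## 4 Matches in a Competitive Domain

Fix $\mu>0$ and let $M=\lfloor\mu n\rfloor$. Let $Z$ be a nonempty compact set of regular games that is the closure of its interior, and put $\Lambda_Z=\max_Z\Lambda$. Let $L_n$ be the infimum over learners of the supremum of the loss over $z\in Z$ and over opponents. Define $L_n^{\rm fr}$ in the same way for frozen learners. Learners may depend on $Z$, $\mu$ and $n$.

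**Theorem 2** *There are $c,C>0$, depending on $Z$ and $\mu$, such that for all large $n$:*

1. *if $\mu\Lambda_Z<1$, then $L_n\le e^{-cn}$;*
2. *if $\mu\Lambda_Z>1$, then $c\le L_n\le C$;*
3. *if $\Lambda_Z>0$, then $c\sqrt n\le L_n^{\rm fr}\le C\sqrt n$.*

Part 1 needs more than Theorem 1. Against exact minimax play, the opponent can vary its supported actions at no cost, and so steer the match to states that use up (6) too quickly. We prevent this with side bets whose initial capital is exponentially small. The bets use the multiplicative update of Cesa-Bianchi *et al.* [2007]. Risking only one's winnings is also the principle of safe exploitation [Ganzfried and Sandholm, 2015].

**Proof:**

*Case 1: $\mu\Lambda_Z<1$.* Choose $\eta>0$ with $\mu\Lambda_Z\le1-4\eta$. Split the sample into a pilot and a reserve of $\lfloor\eta n\rfloor$ rounds each, and a main part.

It suffices to construct, for each $z_0\in Z$, a learner that ignores the pilot and loses at most $e^{-cn}$ on $Z\cap U$ for some neighborhood $U$ of $z_0$. Finitely many such neighborhoods cover $Z$. By Hoeffding's inequality and the Lebesgue number lemma, the pilot selects one that contains $z$ with probability at least $1-e^{-cn}$. A wrong selection costs $O(n)$.

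Fix $z_0$, and evaluate $\pi,\sigma,\nu,I,J_s$ there. By Lemma 2, gradient correction based on the reserve loses at most some constant $K\ge1$ over any remainder of the match. For a small $\varepsilon>0$, put
$$D(s,a,o)=Q_{z_0}(s,a,o)-V_{z_0}(s)-\varepsilon.$$
Choose $\zeta>0$ with $\zeta|A|K\le\varepsilon$, $\zeta\max|D|\le\frac12$ and $\zeta\max D^2\le\varepsilon$. Take $U$ of radius at most $\varepsilon$, and so small that Theorem 1 applies and $Q_z-V_z\ge D$ on $U$.

The learner keeps a capital $W(s,a)$ for each state and action, initially $e^{-\zeta\varepsilon n}$. At move $t$, in state $s$, it proceeds as follows.

- If some capital is at least $K$, or if $\sum_{i\le t}J_{s_i}\not\preceq(1-3\eta)nI$, it switches permanently to gradient correction.
- Otherwise it plays each action $a$ with probability $\zeta W(s,a)$. With the remaining probability it presents $s$ to rule (8), run on the main sample with $f_z=\pi_z$, and plays the answer.
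- In the latter situation, after seeing $o$, it multiplies $W(s,a)$ by $1+\zeta D(s,a,o)$ for every $a$, whichever action it played.

The main sample has at least $(1-2\eta)n$ rounds and $(1-\eta)(1-2\eta)\ge1-3\eta$. So rule (8) faces an environment within budget, with $\mu/(1-2\eta)$ in place of $\mu$. By Theorem 1, we may replace its answers by fresh draws from $\pi_z$, changing the loss by $O(ne^{-cn})$.

A draw from $\pi_z$ has nonpositive expected loss against every $o$. Hence, before the switch, the expected loss of a move given the past and $o$ is at most
$$-\sum_a\zeta W(s,a)D(s,a,o).$$
This is minus the increase in total capital. The capitals stay positive, and the reserve is independent of the play before the switch. A switch caused by a capital of at least $K$ has therefore already been paid for. The total loss is at most
$$|S||A|\,e^{-\zeta\varepsilon n}+K\Pr(\text{the switch occurs with all capitals below }K).\tag{11}$$

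Suppose that $t$ moves have been made without a switch and all capitals are below $K$. Apply $\log(1+u)\ge u-u^2$, valid for $|u|\le\frac12$, to each capital. For every $s$ and $a$ we get
$$\sum_oN_t(s,o)\big[Q_{z_0}(s,a,o)-V_{z_0}(s)\big]\le\varepsilon n+2\varepsilon M+\frac{\log K}{\zeta}\le C\varepsilon n.$$
In this paragraph $C$ does not depend on $\varepsilon$. By (2),
$$|N_t(s,o)-N_t(s)\sigma(o|s)|\le C\varepsilon n.$$
Given the past and the opponent's current action, the learner's action has a law within $C\varepsilon$ of $\pi(s)$. By Azuma's inequality, outside an event of probability $e^{-cn}$, we have for all such $t$
$$|N_t(s,a,o)-N_t(s,o)\pi(a|s)|\le C\varepsilon n,\qquad|m_t|\le\varepsilon n.$$
Then (5) gives $|N_t(s)-t\nu(s)|\le C\varepsilon n$, and so
$$\sum_{i\le t+1}J_{s_i}\preceq(\mu\Lambda_Z+C\varepsilon)\,nI\preceq(1-3\eta)\,nI$$
if $\varepsilon$ was chosen small enough. The probability in (11) is thus at most $e^{-cn}$, which proves part 1.

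*Case 2: $\mu\Lambda_Z>1$.* The upper bound is Lemma 2. For the lower bound, choose an interior point $z_0$ of $Z$ and a vector $h$ with
$$v:=\mu\,h^TJh>h^TIh.$$
Let $z_1=z_0+h/\sqrt n$. The log-likelihood ratio of the two training samples is asymptotically normal, with variance $h^TIh$ and means $\mp\frac12h^TIh$. Their total variation distance therefore tends to
$$2\mathcal N\big(\tfrac12\sqrt{h^TIh}\big)-1,\tag{12}$$
where $\mathcal N$ is the standard normal distribution function. Suppose that, along a subsequence, some learners have worst-case loss tending to $0$. We show that their moves would separate $z_0$ from $z_1$ better than (12) allows.

For $j=0,1$, let $p_t^j$ be the conditional law of the learner's action given the public history, when the training sample comes from $z_j$. As a function of that history, $p_t^j$ depends neither on the opponent's strategy nor on the outcome probabilities during the match, since their factors cancel in Bayes' formula. Put
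$$H_j=\sum_{t\le M}|p_t^j-\pi_{z_j}(s_t)|.$$

Consider the following opponent in game $z_j$. With probability $n^{-1/2}$ it plays the best reply to $p_t^j$ within $O_{s_t}$, and otherwise it plays $\sigma_{z_j}(s_t)$. Let $\tilde{\mathbb P}_j$ be the resulting law of the public history. By (2), the loss is at least $cn^{-1/2}\tilde{\mathbb E}_jH_j$. Hence $H_j/\sqrt n\to0$ in $\tilde{\mathbb P}_j$-probability.

Now let $\mathbb P_j$ be the law when the sample comes from $z_j$ but the match is played in game $z_0$ against $\sigma_{z_0}$. The density $d\mathbb P_j/d\tilde{\mathbb P}_j$ is a product of $M$ factors, each of conditional mean $1$ and of size $1+O(n^{-1/2})$. Its second moment is at most $(1+C/n)^M\le C$. By Cauchy–Schwarz, $H_j/\sqrt n\to0$ in $\mathbb P_j$-probability as well. Then (5) gives $N_M(s)/n\to\mu\nu(s)$ in probability under both laws.

Let $\xi(s,a)=h\cdot\nabla\log\pi_z(a|s)$ at $z_0$ for $a\in A_s$, and let $\xi(s,a)=0$ otherwise. Under $\mathbb P_j$, the conditional mean and variance of $\xi(s_t,a_t)$ are
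$$j\,n^{-1/2}h^TJ_{s_t}h+O(1/n)\qquad\text{and}\qquad h^TJ_{s_t}h+O(n^{-1/2}),$$
each up to a further error $O(|p_t^j-\pi_{z_j}(s_t)|)$. A martingale whose increments tend uniformly to zero, and whose total conditional variance tends in probability to $v$, is asymptotically normal with variance $v$ [Hall and Heyde, 1980]. So $X=n^{-1/2}\sum_t\xi(s_t,a_t)$ is asymptotically normal with mean $jv$ and variance $v$, and
$$\mathbb P_1(X>v/2)-\mathbb P_0(X>v/2)\to2\mathcal N(\tfrac12\sqrt v)-1.$$
This exceeds (12). But $\mathbb P_0$ and $\mathbb P_1$ arise by applying one and the same random procedure to the two training samples, which cannot increase total variation. The contradiction proves part 2.

*Case 3: frozen learners.* The policy $\hat\pi$ of Section 3.1 loses at most $2M\,E\|\hat Q-Q\|_\infty\le C\sqrt n$.

For the lower bound, choose an interior point $z_0$ and a vector $h$ with $h^TJh>0$, and define $z_1$ as before. Suppose that, along a subsequence, frozen policies $\tilde\pi$ have worst-case loss $o(\sqrt n)$. Work in either game $z_j$, and fix $s$ and $a\in A_s$.

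Since $B_s$ is nonsingular, there is a vector $y$ supported on $O_s$, with sum zero, such that $Q(s)y+e_a$ is constant on $A_s$. Multiplying by $\pi^T$ shows that the constant is $\pi(a|s)$. For a small fixed $\varepsilon$, both $\sigma\pm\varepsilon y$ are mixed strategies. As unused actions are strictly worse against $\sigma$,
$$V(s)-\tilde\pi(s)^TQ(s)(\sigma\pm\varepsilon y)\ge\pm\varepsilon\big(\tilde\pi(a|s)-\pi(a|s)\big).\tag{13}$$

Let $q_s$ be the probability that one game between $\tilde\pi$ and $\sigma$ reaches $s$, and put $u=q_s(\tilde\pi(a|s)-\pi(a|s))$. Let $m$ be an odd integer nearest to $(1-\gamma)M/3$. The match contains $2m$ complete games with probability at least $1-e^{-cn}$.

In the first $m$ games the opponent plays $\sigma$. For each game it draws a random sign with conditional mean
$$\mathbf 1\{a\text{ was played at the first visit to }s\}-\pi(a|s),$$
or with mean zero if $s$ was not visited. Given $\tilde\pi$, these signs are independent with mean $u$. The expectation of their majority has the sign of $u$ and magnitude at least $c\min(1,\sqrt m|u|)$.

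In each of the next $m$ games, the opponent plays $\sigma\pm\varepsilon y$, with the majority sign, at the first visit to $s$. It plays $\sigma$ at all other moves. By (13), the loss is at least
$$cm\,E\big[|u|\min(1,\sqrt m|u|)\big]-O(ne^{-cn}).$$
So $\sqrt n\,u\to0$ in probability. Using all $a\in A_s$, we get $\sqrt n\,q_s|\tilde\pi(s)-\pi(s)|\to0$ for every $s$.

The laws of one game under $(\tilde\pi,\sigma)$ and $(\pi,\sigma)$ differ by at most $C\sum_sq_s|\tilde\pi(s)-\pi(s)|$. Hence $q_s$ has a positive limit in probability whenever $\nu(s)>0$. At all such states,
$$\sqrt n\,(\tilde\pi(s)-\pi_{z_j}(s))\to0\quad\text{in probability under }z_j,\qquad j=0,1.$$
Since $h^TJh>0$, the vector $\sqrt n(\pi_{z_1}(s)-\pi_{z_0}(s))$ has a nonzero limit at one of them. So $\tilde\pi$ tells the two training samples apart with vanishing error. This is impossible, since (12) is less than one. [QED]

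As an example, take matching pennies in which the learner scores a point with probability $q>\frac12$ when the coins match, and with probability $1-q$ otherwise. The four scoring probabilities are unknown. The equilibrium probability of heads has derivative $\pm1/(4(2q-1))$ in each of them, so (4) gives
$$\Lambda=\frac{q(1-q)}{(2q-1)^2}.$$
As the region $Z$ shrinks to the game with $q=\frac34$, the threshold tends to $\frac43n$ moves.

Part 1 also confirms the caution of Banerjee *et al.* about match scores. Below the threshold, an opponent with the exact Q-values has only an exponentially small expected advantage over our learner, whose estimates of the game are still off by order $n^{-1/2}$.

## 5 Matches in a General-sum Domain

Theorem 1 uses nothing about zero-sum payoffs. Consider now $N$ players in a finite discounted Markov game. An outcome is a next state and a vector of rewards in $[0,1]^N$, drawn from a known finite set. A game is its vector $\theta$ of outcome probabilities. Zero probabilities and multiple equilibria are allowed. Each player has its own independent, private sample of $n$ outcomes per entry, and the players do not communicate.

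**Theorem 3** *Let $1\le M_n=o(n)$. There are learners for the players, and a stationary Nash equilibrium $f(\theta)$ of every game $\theta$, with the following property. For each $\theta$, all $n\ge n_0(\theta)$ and any behavior of the other players, replacing learner $i$ by the policy $f_i(\theta)$ changes the law of the first $M_n$ moves by at most $e^{-M_n}$ in total variation. For $M_n=\lceil\mu n\rceil$ with any $\mu>0$, this is impossible already in $2\times2$ zero-sum games.*

**Proof:** Stationary equilibria exist [Fink, 1964], and the set of pairs of a game and one of its stationary equilibria is semialgebraic. We use two standard facts [Bochnak *et al.*, 1998]. A semialgebraic correspondence with nonempty values has a semialgebraic selection. A semialgebraic map becomes an analytic map on an analytic manifold once a relatively closed semialgebraic subset of lower dimension is removed from its domain.

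Choose a selection $f$. Apply the second fact repeatedly to $f$ together with the zero patterns of $\theta$ and $f(\theta)$. This gives a finite chain of closed sets $E_0\supset E_1\supset\dots\supset\emptyset$, where $E_0$ is the set of all games. Each $\Sigma_j=E_j\setminus E_{j+1}$ is an analytic manifold on which $f$ is analytic and the zero patterns are locally constant.

Near a point of $\Sigma_j$, discard the outcomes of probability zero. Extend $f$ to a neighborhood in log-odds coordinates by composing it with an analytic retraction onto $\Sigma_j$. For small enough $\mu$, every sequence of $\mu n$ states satisfies (6) with $\eta=\frac12$. Theorem 1 then gives a local learner that imitates $f_i$ for linearly many moves with exponentially small error. If no outcome is random, the local learner simply plays $f_i$. Cover $\Sigma_j$ by a locally finite family of compact sets, each inside the domain of one local learner.

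Let $\delta_n=(M_n/n)^{1/3}$. Learner $i$ computes the empirical game $\hat\theta$ from half of its sample. It finds the largest $j$ with $\operatorname{dist}(\hat\theta,E_j)\le\delta_n$ and a nearest point $\theta'$ of $E_j$, which necessarily lies in $\Sigma_j$. On the other half of the sample, it runs the local learner of a covering set that contains $\theta'$.

Suppose $\theta\in\Sigma_j$. Since $n\delta_n^2/M_n\to\infty$, Hoeffding's inequality gives $|\hat\theta-\theta|\le\delta_n$ except with probability $\frac12e^{-M_n}$. On that event, for large $n$, the learner finds the correct $j$, because $E_{j+1}$ is closed. Also $|\theta'-\theta|\le2\delta_n$. By local finiteness, the selected covering set is then one of the finitely many that contain $\theta$. Its local learner has error at most $e^{-cn}\le\frac12e^{-M_n}$.

For the last assertion, take the one-state zero-sum games with mean payoffs
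$$\begin{pmatrix}\frac12+t&\frac12\\0&1\end{pmatrix},\qquad0\le t<\tfrac12,$$
where the upper left reward is Bernoulli and the others are deterministic. The unique optimal strategy gives the second row probability $t/(1+t)$. At $t=0$, the learner would have to open with that row with probability at most $e^{-\mu n}$. By Cauchy–Schwarz, at parameter $t$ it would do so with probability at most $e^{-\mu n/2}(1+4t^2)^{n/2}$. For small $t>0$ this tends to zero and not to $t/(1+t)$, a contradiction. [QED]

Replacing the learners by their equilibrium policies one at a time gives a payoff guarantee. For $n\ge n_0(\theta)$, a player who deviates, even with full knowledge of $\theta$, gains at most
$$\frac{2\,(Ne^{-M_n}+\gamma^{M_n})}{1-\gamma}$$
in expected discounted reward.

## 6 Conclusion and Future work

For a compact region $Z$ of regular zero-sum games with $\Lambda_Z>0$, a match of $M$ moves can be played with vanishing total loss from $\Lambda_ZM$ private samples per entry, to first order, and from no fewer. With any fixed proportion more, the loss is exponentially small. Changing the backup, the traces or the learning rate of a frozen table cannot achieve this. The policy has to keep adjusting during the match.

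Three questions remain open. We have not determined the loss at $\mu\Lambda_Z=1$, or its limiting constant above the threshold. Rule (8) requires a $d$-dimensional integral and our constants are not explicit, so an efficient rule that attains the same threshold would be valuable. Finally, Theorem 3 covers degenerate and general-sum games only over sublinear horizons, and we do not know the exact threshold for equilibrium play in generic general-sum games.
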